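# Adopting Supplementary Network Technologies: Optimal Convergence Rates for Two-Technology and Generic Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joe-Wong, Sen and Ha proved that adoption of a base wireless technology and of a base-plus-supplement bundle converges to a unique equilibrium when congestion is linear and valuations are uniform. Their theorem gives no rate. We determine how slow convergence can be. Our model has $m\ge2$ technologies, a finite menu of plans, any valuation distribution without ties, and any continuous, strictly monotone congestion functions common to all users. Users revise their plans at a common rate $\rho$. For every menu when $m=2$, and for almost every menu when $m\ge3$, we prove that adoption at time $t$ is within $Ce^{-\rho t/m}$ of equilibrium. The constant depends only on the menu, and not on prices, valuations, congestion functions or the initial state. We then show that no exponent larger than $1/m$ holds for all these menus. Finally, for the original menu with linear congestion and coverage factor $0<\eta<1$, we obtain the optimal rate $e^{-\rho t}$ with an explicit constant that depends only on $\eta$.

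## I. Introduction

Wireless providers relieve congested cellular networks by selling plans that move some traffic to WiFi or femtocells. A change in prices sets off a period of adjustment: users switch plans, congestion shifts, and more users switch. Joe-Wong, Sen and Ha [1, Theorem 1] showed that, in their two-technology model, this process converges to a unique, asymptotically stable equilibrium. They then optimized prices at that equilibrium.

A provider who follows this approach also needs to know how long the adjustment lasts. It knows how its plans divide traffic among technologies, but it may know little about valuations or about the disutility of congestion. We therefore look for guarantees that depend on the menu alone, and answer three questions.

- *Can the adjustment time be bounded without knowing the market?* For every menu on two technologies, and almost every menu on $m\ge3$ technologies, adoption stays within $\varepsilon$ of equilibrium after time $(m/\rho)\ln(C/\varepsilon)$. Here $\rho$ is the revision rate and $C$ depends only on the menu (Theorem 1).
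- *Do more technologies slow adoption down?* In the worst case they do: the factor $m$ cannot be reduced over this class of menus. For $m=2$, the menus of [1] with small coverage factors show this, once general valuations and nonlinear congestion are allowed (Theorem 2).
- *Is adoption faster under linear congestion?* For the menu of [1] with partial coverage, the factor $2$ improves to the optimal value $1$, uniformly over congestion slopes, prices and valuations (Theorem 3).

Section II reviews earlier work. Section III presents the model and the main theorem, and Section IV treats slow and fast adoption. Section V concludes. All proofs are in Appendix A.

## II. Related Work

### A. Technology Adoption

The model of [1] builds on that of Sen et al. [2]. Its convergence proof uses Bendixson's criterion, so it is confined to two dimensions and yields no rate. The authors of [1] observe that their stability arguments extend to differentiable nonlinear congestion, and they study nonuniform valuations numerically.

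These dynamics are an aggregate form of the Bayesian best response dynamics of Ely and Sandholm [3]. Hofbauer and Sandholm [4] and Zusai [5] prove convergence in potential games with random or heterogeneous payoffs, which include congestion games. Qualitative convergence with many technologies is thus essentially known. We include it as Proposition 1 for completeness.

### B. Convergence Rates

Exponential decay of a *payoff gap* is known for best response dynamics in zero-sum games [6] and for the related Frank–Wolfe flow [7], [8]. Ghosh [9] proves it for socially concave games with equal adjustment speeds. He also shows that the *distance* to equilibrium in such games can decay arbitrarily slowly.

Passing from gap to distance usually requires curvature or nondegeneracy. For example, Swenson, Murray and Kar [10] obtain exponential convergence in regular potential games from almost every initial state, and note that their constant can be arbitrarily large. We know of no earlier optimal distance bound for these dynamics that is uniform over congestion functions and valuations.

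Our proof draws on two existing ideas. Lemma 1 adapts the standard monotonicity and Bregman inequalities for mirror flows [11]; a related comparison of present and future actions appears in [9]. Measuring progress by the size of the remaining trajectory goes back to Manselli and Pucci [12], who use the mean width of its convex hull. We use the volume of its bounding box, which produces the exponent $1/m$.

## III. Technology Adoption Model

### A. User Adoption Decisions

There are $m\ge2$ technologies and plans $0,1,\dots,n$. A subscriber to plan $j$ places traffic $a_j\in[0,1]^m$ on the technologies. The $a_j$ are distinct, and $a_0=0$ represents non-adoption. The *menu* is the matrix $A=(a_{ij})$ with columns $a_j$. Adoption levels form a probability vector $x\in\mathbb R^{n+1}$, and the loads are $Ax\in[0,1]^m$.

A user's utility from plan $j$ is

$$U_j(x)=w_j+\sum_{i=1}^m a_{ij}\,T_i\big((Ax)_i\big).$$

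Each congestion function $T_i$ is continuous and strictly decreasing, and we extend it to $\mathbb R$ with these properties. The vector $w$ of valuations net of prices varies across users. We assume only that $w_j-w_k$ has no atoms for $j\ne k$. A *market* is a choice of the $T_i$ and of the distribution of $w$.

Let $H_j(x)$ be the fraction of users whose best plan at $x$ is $j$. Adoption evolves according to

$$\dot x=\rho\,\big(H(x)-x\big),\qquad \rho>0. \tag{1}$$

Ties have probability zero, so $H$ is continuous. Solutions therefore exist for all $t\geq0$, are continuously differentiable, and remain probability vectors. Our convergence results apply to every solution.

The model of [1], with coverage factor $0<\eta\le1$, uses the menu

$$A_\eta:\qquad a_1=(1,0),\quad a_2=(1-\eta,\eta).$$

It takes $T_i(u)=-\gamma_iu$ and

$$w=\big(0,\ \theta q_1-p,\ \theta((1-\eta)q_1+\eta q_2)-p-\Delta\big),$$

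where $q_2>q_1>0$ and $\theta$ is uniform on $[0,1]$.

### B. Convergence and Stability

We write $|\cdot|$ for the maximum norm. Standard Lyapunov arguments give the following starting point.

**Proposition 1.** *For every menu and market, (1) has a unique equilibrium $\bar x$, and it is globally asymptotically stable. If each $T_i$ is twice continuously differentiable with $T_i'<0$ on $[0,1]$, then*
$$|A(x(t)-\bar x)|\le C_Te^{-\rho t}|A(x(0)-\bar x)|,$$
*where $C_T$ depends on the functions $T_i$.*

Our aim is to remove the dependence on the $T_i$. We measure all quantities from equilibrium:

$$X=x-\bar x,\qquad y=AX,\qquad c_i(u)=T_i\big((A\bar x)_i\big)-T_i\big((A\bar x)_i+u\big),\qquad \pi_i=c_i(y_i).$$

Thus $\pi_i$ is the excess congestion cost of technology $i$, and it has the sign of $y_i$.

For a user whose best plan at $\bar x$ is $j$, let $\delta_k=U_j(\bar x)-U_k(\bar x)$. Averaging over users, define

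$$W(\pi)=\mathbb E\max_k\big\{-\langle a_k-a_j,\pi\rangle-\delta_k\big\},\qquad Q=\langle\pi,y\rangle+W(\pi).$$

The function $W$ is the average gain available from leaving one's equilibrium plan. It is finite and nonnegative. The ratio $Q/|\pi|$ has units of traffic, and it must become small at a rate that is independent of the market.

**Proposition 2.** *Let $\rho=1$. For every menu, every market and every $\tau\ge0$, there is a time $t_0\in[0,\tau]$ with*
$$Q(t_0)\le 3m\,e^{-\tau/m}\,|\pi(t_0)|.$$

A small ratio directly controls only the technologies with the largest excess costs. To control the others, we need a condition on the menu.

For $j\neq k$, let $d_{jk}=\mathbf e_k-\mathbf e_j\in\mathbb R^{n+1}$ and $v_{jk}=Ad_{jk}=a_k-a_j$. Given a nonzero $\nu\in\mathbb R^m$, call the pair $(j,k)$ *tied* if $\langle v_{jk},\nu\rangle=0$. Let $Z_\nu$ be the span of the tied $d_{jk}$, and let $S=\{i:\nu_i\ne0\}$. The menu is **regular** if, for each nonzero $\nu$, at least one of the following holds:

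- **(R1)** The map $z\mapsto (Az)_S$ is injective on $Z_\nu$.
- **(R2)** All tied vectors $v_{jk}$ are parallel.

**Proposition 3.** *Every menu with $m=2$ is regular. For all $m$ and $n$, Lebesgue-almost every menu is regular. If $n\le m$, the same is true among menus in which each of $a_1,\dots,a_n$ has entries summing to one.*

**Proposition 4.** *Let $\rho=1$ and let $A$ be regular. There is a constant $C_0$, depending only on $A$, such that $Q(t_0)\le\varepsilon|\pi(t_0)|$ with $\varepsilon>0$ implies*
$$|X(t)|\le C_0(1+t-t_1)e^{-(t-t_1)}|X(t_1)|+C_0\varepsilon\qquad(t_0\le t_1\le t).$$

Together these propositions give our main result.

**Theorem 1.** *Let $A$ be a regular menu on $m\ge2$ technologies. There is a constant $C$, depending only on $A$, such that in every market every solution of (1) satisfies*
$$|x(t)-\bar x|\le C\,e^{-\rho t/m}\qquad(t\ge0),$$
*where $\bar x$ is the unique, asymptotically stable equilibrium.*

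Since $A_\eta$ is regular, this contains [1, Theorem 1] for every positive coverage factor.

## IV. Slow and Fast Adoption Behaviors

### A. Effect of the Number of Technologies

The exponent in Theorem 1 cannot be raised, even after discarding a null set of menus or letting $C$ depend on the market.

**Theorem 2.** *Let $m\ge2$ and $\alpha>1/m$. There is a nonempty open set of menus with $n=m$, each of which admits a market and a solution of (1) with*
$$\limsup_{t\to\infty}e^{\alpha\rho t}|x(t)-\bar x|=\infty.$$
*When $m=2$, the same holds for $A_\eta$ for all sufficiently small $\eta>0$.*

In these markets the technologies take turns. One of them dominates users' decisions while its load relaxes, and those decisions hold the next technology away from equilibrium. A full round takes about $m\ln(1/r)/\rho$ time and reduces the error only by a factor $r$. The construction uses congestion functions with infinitely many linear pieces, and valuations more general than the one-parameter family of [1].

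### B. Effect of Linear Congestion

For linear congestion, the argument behind Proposition 1 gives a constant that grows with the ratio of the slopes. For the menu of [1], this dependence can be removed with no loss in the exponent.

**Theorem 3.** *Consider $A_\eta$ with $0<\eta<1$ and $T_i(u)=-\gamma_iu$, where $\gamma_1,\gamma_2>0$. For every valuation distribution allowed in Section III-A,*
$$|x(t)-\bar x|\le\frac{3}{\min(\eta,1-\eta)}\;e^{-\rho t}\,|x(0)-\bar x|.$$

The rate is optimal. If prices are so high that nobody wishes to adopt, then $x(t)-\bar x=e^{-\rho t}(x(0)-\bar x)$.

## V. Conclusion

For regular menus on $m$ technologies, the best convergence exponent that holds across all such menus and all markets is exactly $\rho/m$. A provider can thus bound the adjustment period from its menu and the revision rate alone.

Some sparse menus with $m\ge3$ are not regular, including the two-provider menu of [1, Appendix D]. Propositions 1 and 2 apply to them, but we have not proved Theorem 1 for them. We also leave open the best exponent for each fixed menu under nonlinear congestion.

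## Appendix A: Proofs

### A. Preliminaries

We rescale time so that $\rho=1$. Brouwer's theorem provides an equilibrium $\bar x$, which we fix. Define the convex functions

$$f_i(u)=\int_0^uc_i(s)\,ds,\qquad F(y)=\sum_if_i(y_i),$$

and write $F(t)$ for $F(y(t))$. Since $c_i$ is increasing and $c_i(0)=0$, we have $0\le F\le\langle\pi,y\rangle\le Q$.

Let $\mu_{jk}(t)$ be the fraction of users whose best plan is $j$ at $\bar x$ and $k\neq j$ at $x(t)$. Put $g_{jk}=-\langle v_{jk},\pi\rangle$ and $D=\sum\mu_{jk}v_{jk}$. Then

$$\dot X=-X+\sum\mu_{jk}d_{jk},\qquad \dot y=-y+D. \tag{2}$$

Almost every user counted in $\mu_{jk}$ has $0<\delta_k\le g_{jk}$. In particular, $\mu_{jk}>0$ implies $g_{jk}>0$.

Evaluating the maximum that defines $W(\pi')$ at each user's best plan at time $t$ gives

$$W(\pi')\ge W(\pi(t))-\langle D(t),\pi'-\pi(t)\rangle\qquad\text{for all }\pi'. \tag{3}$$

With $\pi'=0$ this reads $W(\pi)\le-\langle D,\pi\rangle$. Hence

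$$\dot F=-\langle\pi,y\rangle-\sum\mu_{jk}g_{jk}\le-Q\le-F. \tag{4}$$

Since $y-D=A(x-H(x))\in[-1,1]^m$, we also have

$$Q\le\langle\pi,y-D\rangle\le m|\pi|. \tag{5}$$

**Lemma 1.** *The function $Q(t)$ is nonincreasing. For all $s\ge t$ and all $i$,*
$$\pi_i(t)\big(y_i(t)-y_i(s)\big)\le Q(t),\qquad |\pi_i(t)\,y_i(s)|\le2Q(t). \tag{6}$$

*Proof.* Let $\Theta=Q-F\ge0$. For any times $r$ and $t$, convexity of $F$ gives
$$\langle\pi(r),y(r)\rangle-F(r)\ge\langle\pi(r),y(t)\rangle-F(t).$$
Adding (3) with $\pi'=\pi(r)$, we obtain

$$\Theta(r)\ge\Theta(t)+\sum_i\big(\pi_i(t)-\pi_i(r)\big)\dot y_i(t).$$

Fix $t>0$. If $\dot y_i(t)\ne0$, then $\pi_i(t)-\pi_i(r)$ has the sign of $\dot y_i(t)$ for all $r<t$ close to $t$. So $\Theta(r)\ge\Theta(t)$ for all such $r$. A continuous function with this property at every $t$ is nonincreasing. By (4), $Q=\Theta+F$ is nonincreasing too.

Next fix $t$, and set
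$$B(s)=F(s)-F(t)-\langle\pi(t),y(s)-y(t)\rangle.$$
Inequality (3) at time $s$ gives $\langle\pi(s)-\pi(t),D(s)\rangle\le W(\pi(t))$. Therefore

$$\dot B(s)=\langle\pi(s)-\pi(t),D(s)-y(s)\rangle\le W(\pi(t))-F(s)+\langle\pi(t),y(s)\rangle=\Theta(t)-B(s).$$

As $B(t)=0$, it follows that $B(s)\le\Theta(t)$ for $s\ge t$. Each coordinate's contribution to $B$ is nonnegative by convexity, so

$$0\le f_i(y_i(s))-f_i(y_i(t))+\pi_i(t)\big(y_i(t)-y_i(s)\big)\le\Theta(t).$$

The upper bound gives the first inequality in (6), and hence $-\pi_i(t)y_i(s)\le Q(t)$. The lower bound gives $\pi_i(t)y_i(s)\le\pi_i(t)y_i(t)+F(s)\le2Q(t)$. ∎

### B. Proposition 1

By (4), $F(t)\le e^{-t}F(0)$. The function $F$ is continuous and vanishes only at $0$. Thus $y(t)\to0$, and $y$ stays small if it starts small. Moreover,

$$X(t)=e^{-t}X(0)+\int_0^te^{-(t-s)}\big(H(x(s))-\bar x\big)\,ds,$$

and $H-\bar x$ is a continuous function of $y$ that vanishes at $0$. Hence $\bar x$ is stable and attracts every solution. It is therefore the only equilibrium.

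In the smooth case, $F$ is bounded above and below by positive multiples of $|y|^2$. Taylor's theorem gives $\langle\pi,y\rangle\ge2F-KF^{3/2}$. All these constants depend only on the $T_i$. While $F>0$, we then have $(\ln F)'\le-2+K\sqrt{F(0)}\,e^{-t/2}$. Integrating proves the bound. ∎

### C. Proposition 2

Let $\varepsilon=3e^{-\tau/m}$. If $\varepsilon\ge1$, the claim follows from (5). Otherwise, suppose for a contradiction that $Q>\varepsilon|\pi|$ throughout $[0,\tau]$. By Lemma 1, $\kappa=1/Q$ is continuous and nondecreasing. By (4),

$$\tau\le\int_0^\tau\kappa\,(-\dot F)\,dt. \tag{7}$$

Define the bounding box of the remaining trajectory and the origin by

$$u_i^\pm(t)=\max_{t\le s\le\tau}\big(\pm y_i(s)\big)_+,\qquad \ell_i=u_i^++u_i^-.$$

These functions are Lipschitz and nonincreasing. All loads lie in $[0,1]$, so $\ell_i\le1$.

Write $F$ as the sum of the $2m$ terms $f_i\big(\pm(\pm y_i)_+\big)$. Consider the term $G=f_i((y_i)_+)$ and its envelope $\bar G=f_i(u_i^+)$. The difference $h=\bar G-G$ is nonnegative and Lipschitz, and $h(\tau)=0$. Integration by parts gives

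$$\int_0^\tau\kappa\dot h\,dt=-\kappa(0)h(0)-\int_0^\tau h\,d\kappa\le0.$$

Consequently,

$$\int_0^\tau\kappa\,(-\dot G)\,dt\le\int_0^\tau\kappa\,c_i(u_i^+)\,(-\dot u_i^+)\,dt. \tag{8}$$

Take a time $t\in(0,\tau)$ with $\dot u_i^+(t)<0$. Then $y_i(t)=u_i^+(t)>0$, since otherwise $u_i^+$ would be constant just after $t$. Thus $c_i(u_i^+(t))=\pi_i(t)$.

We claim that $\pi_i(t)\ell_i(t)\le Q(t)$. If $u_i^-(t)>0$, apply the first inequality in (6) at a time $s\geq t$ with $y_i(s)=-u_i^-(t)$. If $u_i^-(t)=0$, use $\pi_iy_i\le Q$. Since also $\varepsilon\pi_i(t)<Q(t)$, we have

$$\kappa\,c_i(u_i^+)\le\frac1{\max(\varepsilon,\ell_i)}\qquad\text{wherever }\dot u_i^+<0.$$

The terms with negative sign are treated symmetrically. Summing (8) over all $2m$ terms and using (7), we find

$$\tau\le\sum_{i=1}^m\int_0^\tau\frac{-\dot\ell_i}{\max(\varepsilon,\ell_i)}\,dt\le m\int_0^1\frac{d\ell}{\max(\varepsilon,\ell)}=m\Big(1+\ln\frac1\varepsilon\Big)=\tau+m(1-\ln3).$$

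This is impossible, because $\ln3>1$. ∎

### D. Proposition 3

If $m=2$, all tied vectors lie on the line $\nu^\perp$, so (R2) holds.

In general, choose $l\le m$ linearly independent vectors $d_{jk}$ and $l$ technologies. The corresponding $l\times l$ minor of the vectors $v_{jk}$ is a polynomial in $a_1,\dots,a_n$. It is not identically zero: as these columns vary over $\mathbb R^m$, the matrix $A$ induces every linear map on the subspace $\{z:\sum_j z_j=0\}$. For almost every menu, all of these finitely many minors are nonzero.

Fix such a menu and a nonzero $\nu$. If $\dim Z_\nu\ge|S|$, then $|S|$ independent tied pairs give a nonsingular matrix on the rows $S$ that is annihilated by $\nu_S$. This is impossible, so $\dim Z_\nu<|S|$. A basis of tied $d_{jk}$, together with any $\dim Z_\nu$ rows in $S$, now gives a nonzero minor. This proves (R1).

Finally, suppose $n\le m$ and each of $a_1,\dots,a_n$ sums to one. Any proper subset of the rows still ranges over a set with nonempty interior, so the same argument applies when $|S|<m$. When $|S|=m$, (R1) holds because $a_1,\dots,a_n$ are almost always linearly independent. ∎

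### E. Proposition 4

Let $\Pi=|\pi(t_0)|$. If $\Pi=0$, then (4) shows that $y$ vanishes from $t_0$ on. Then $\dot X=-X$ and the claim is immediate. So assume $\Pi>0$.

Let $\mathcal V$ consist of the vectors $v_{jk}$ and the coordinate vectors of $\mathbb R^m$. Each unit vector $\nu$ has the open neighborhood

$$\Big\{\nu':\ \frac{\langle v,\nu'\rangle}{\langle v,\nu\rangle}>\frac12\ \text{ for all }v\in\mathcal V\text{ with }\langle v,\nu\rangle\ne0\Big\}.$$

Fix a finite cover of the unit sphere by these neighborhoods, depending only on $A$. Choose a center $\nu$ whose neighborhood contains $\pi(t_0)/\Pi$. There is then a $\beta>0$, depending only on $A$, such that

$$\operatorname{sgn}\big(\langle v,\nu\rangle\big)\,\langle v,\pi(t_0)\rangle\ge\beta\Pi\qquad\text{for all }v\in\mathcal V\text{ with }\langle v,\nu\rangle\ne0. \tag{9}$$

Ties and the set $S$ refer to this $\nu$. There are only finitely many centers, so the constants in $O(\cdot)$ below depend only on $A$.

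Write $[h](t)=\int_{t_1}^te^{-(t-s)}h(s)\,ds$ and $E(t)=e^{-(t-t_1)}|X(t_1)|$. By (2),

$$X(t)=e^{-(t-t_1)}X(t_1)+\sum[\mu_{jk}]\,d_{jk}. \tag{10}$$

**Loads in $S$.** By (9), $|\pi_i(t_0)|\ge\beta\Pi$ for $i\in S$. The second inequality in (6) gives

$$|y_i(s)|\le2\varepsilon/\beta\qquad(i\in S,\ s\ge t_0). \tag{11}$$

**Untied pairs.** Suppose first that $\langle v_{jk},\nu\rangle<0$, so that $g_{jk}(t_0)\ge\beta\Pi$. Consider the users with equilibrium plan $j$ and $\delta_k\le\beta\Pi/2$. Each contributes at least $\beta\Pi/2$ to the average $W(\pi(t_0))\le\varepsilon\Pi$. They therefore form a fraction at most $2\varepsilon/\beta$ of the population.

Whenever $g_{jk}\le\beta\Pi/2$, only these users can be counted in $\mu_{jk}$. Thus at all times

$$\mu_{jk}\le\frac{2\varepsilon}\beta+\frac{2}{\beta\Pi}\,\mu_{jk}g_{jk}.$$

By (4), $\int_{t_0}^\infty\mu_{jk}g_{jk}\,dt\le F(t_0)\le\varepsilon\Pi$. Hence $[\mu_{jk}]\le4\varepsilon/\beta$.

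Next, (10) and (11) give

$$\sum[\mu_{jk}]\langle v_{jk},\nu\rangle=\big\langle\nu,\ y(t)-e^{-(t-t_1)}y(t_1)\big\rangle=O(\varepsilon).$$

The negative terms are $O(\varepsilon)$, so the positive terms are too. Therefore

$$[\mu_{jk}]=O(\varepsilon)\qquad\text{for every untied pair}. \tag{12}$$

**Tied pairs under (R1).** The vector $z=\sum_{\rm tied}[\mu_{jk}]d_{jk}$ lies in $Z_\nu$. By (10)–(12), $(Az)_S=O(\varepsilon)$. Injectivity gives $z=O(\varepsilon)$, and (10) yields $|X(t)|\le E(t)+O(\varepsilon)$.

**Tied pairs under (R2).** We may assume that a tied vector $v$ exists, since otherwise (R1) holds. Write $\sum_{\rm tied}\mu_{jk}v_{jk}=u(t)v$. Every tied pair with $\mu_{jk}>0$ has $\langle v_{jk},\pi\rangle<0$, so all these vectors point the same way. It follows that

$$\sum_{\rm tied}\mu_{jk}=O(|u|),\qquad u\,\langle v,\pi\rangle<0\ \text{ whenever }u\ne0. \tag{13}$$

Let $K=1/\min\{|v_i|:v_i\ne0\}$. The function $\lambda\mapsto\langle v,c(y-\lambda v)\rangle$ is continuous, strictly decreasing, and takes both signs. Let $\psi(y)$ be its zero. Then $\psi(0)=0$, $\psi(y+\lambda v)=\psi(y)+\lambda$, and $\psi(y)$ has the sign of $\langle v,c(y)\rangle$.

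The function $\psi$ is also $K$-Lipschitz. Indeed, for $\lambda=\psi(y)+K|y'-y|$, monotonicity gives
$$v_ic_i(y_i'-\lambda v_i)\le v_ic_i(y_i-\psi(y)v_i)\qquad\text{for every }i.$$
Summing over $i$ shows that $\psi(y')\le\lambda$, and we may exchange $y$ and $y'$.

Let $\zeta=[u]$. By (10) and (12), $|y-\zeta v|\le\omega$, where $\omega=C_1(E+\varepsilon)$ and $C_1$ depends only on $A$. Hence $|\psi(y)-\zeta|\le K\omega$. If $|\zeta|>K\omega$, then $\psi(y)$ has the sign of $\zeta$. In that case (13) gives $u\zeta\le0$, and so $|\zeta|'\le-|\zeta|$. Since $\zeta(t_1)=0$ and $\dot\omega\ge-\omega$, we conclude that $|\zeta|\le K\omega$ for all $t\ge t_1$. Thus

$$y=O(E+\varepsilon). \tag{14}$$

Finally, let $R=|\psi(y)|\le K|y|$. Write $\dot y=uv+\xi$, where $\xi=-y+\sum_{\rm untied}\mu_{jk}v_{jk}$. The properties of $\psi$ and (13) give $\dot R\le-|u|+K|\xi|$ almost everywhere. Also,
$$[\dot R+R]=R(t)-e^{-(t-t_1)}R(t_1).$$
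Using (12) and (14), we obtain

$$[\,|u|\,]\le e^{-(t-t_1)}R(t_1)+[\,R+K|\xi|\,]=O\big((1+t-t_1)E+\varepsilon\big).$$

The proposition now follows from (10), (12) and (13). ∎

### F. Theorem 1

Uniqueness and stability were shown in Proposition 1. Since $m\ge2$, we can choose $h>0$, depending only on $A$, with
$$C_0(1+h)e^{-h}\le\tfrac12e^{-h/m}.$$
For each integer $k\geq0$, apply Proposition 2 with $\tau=kh$ and then Proposition 4 with $t_1=kh$. The numbers $N_k=e^{kh/m}|X(kh)|$ satisfy

$$N_0\le1,\qquad N_{k+1}\le\tfrac12N_k+3mC_0e^{h/m}.$$

They are therefore bounded by a constant that depends only on $A$. The same application of Proposition 4 bounds $e^{t/m}|X(t)|$ for $kh\le t\le(k+1)h$. ∎

### G. Theorem 2

Choose $0<r\le1/36$ so small that

$$r\,(r^{-m}/108)^\alpha>1. \tag{15}$$

This is possible because $\alpha m>1$. Let $\delta=r^{m-1}/(2m)$. Call an $m\times m$ matrix $V$ *admissible* if its diagonal entries equal one and its other entries are nonzero and at most $\delta$ in absolute value. Such a matrix is invertible, by diagonal dominance.

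We first construct a slow system for each admissible $V$, and then realize it as a market.

**The system.** Let $V_k$ be the columns of $V$, and let $\delta_0$ be the smallest absolute value of an off-diagonal entry. Fix $b>0$, and put $b_j=br^j$ and $P_j=(\delta_0/7)^j$ for integers $j$. Indices of $y,\pi,u,c,\varphi$ and $V$ are read modulo $m$.

Define odd, continuous, strictly increasing functions $c_i$, and odd, continuous, nondecreasing functions $\varphi_k$, by

$$c_j(3b_{j+m})=P_j,\qquad c_j(2b_j)=2P_j\qquad(j\ge0),$$

$$\varphi_j=b_j\ \text{ on }[4P_j,\,3P_{j-m}]\qquad(j\ge1).$$

We interpolate linearly between the prescribed values. Beyond the largest prescribed point, $c_i$ has slope one and $\varphi_k$ is constant. Consider any solution of

$$\dot y=-y+\sum_ku_kV_k,\qquad u_k=-\varphi_k(\langle V_k,\pi\rangle),\qquad \pi=c(y), \tag{16}$$

that starts with $y_0=b$ and all other coordinates zero.

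**Invariant boxes.** For $j\ge0$, let
$$\Omega_j=\{y:\ |y_l|\le2b_l\text{ for }j\le l<j+m\}.$$
In $\Omega_j$ we have $|\pi_l|\le2P_l$ for these $l$. Hence

$$|\langle V_k,\pi\rangle|\le3P_j\ \text{ for all }k,\qquad \sum_{j<l<j+m}|\pi_l|\le3P_{j+1}. \tag{17}$$

For $j<l\le j+m$ we have $3P_j\le3P_{l-m}$, and so

$$|u_l|\le b_l,\qquad|\dot y_l+y_l-u_l|\le m\delta b_{j+1}=\tfrac12b_{j+m}. \tag{18}$$

The vector field thus points strictly inward on every face of $\Omega_j$, so $\Omega_j$ is forward invariant. Taking $l=j+m$ in (18) gives

$$|\dot y_j+y_j|\le\tfrac32b_{j+m}. \tag{19}$$

**One phase.** We construct times $t_j$ such that $y(t_j)\in\Omega_j$ and $|y_j(t_j)|\ge b_j/24$, starting with $t_0=0$.

Suppose $t_j$ is given. By (19), $y_j$ keeps its sign while $|y_j|$ falls to $3b_{j+m}$, at a time $t'$, and then to $2b_{j+m}$, at a time $t_{j+1}$. Integrating (19) gives

$$t'-t_j\ge\ln\frac{b_j/24}{\frac92b_{j+m}}=\ln\frac{r^{-m}}{108}\ge\ln12,\qquad t_{j+1}-t'\le\ln3. \tag{20}$$

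By construction, $y(t_{j+1})\in\Omega_{j+1}$.

Let $\chi=-\operatorname{sgn}(V_{j,j+1}\,y_j)$, where $V_{j,j+1}$ is the $j$th entry of $V_{j+1}$. Let $Y=\chi y_{j+1}$. On $[t_j,t']$ we have $|\pi_j|\ge P_j$, so (17) gives

$$4P_{j+1}=\delta_0P_j-3P_{j+1}\le-\chi\langle V_{j+1},\pi\rangle\le3P_j.$$

Thus $\chi u_{j+1}=b_{j+1}$, and (18) gives $\dot Y\ge-Y+b_{j+1}/2$. Since $Y(t_j)\ge-2b_{j+1}$, it follows from (20) that

$$Y(t')\ge\Big(\frac12-\frac5{24}\Big)b_{j+1}\ge\frac{b_{j+1}}4.$$

On $[t',t_{j+1}]$, the sign of $\pi_j$ is unchanged, so $-\chi\langle V_{j+1},\pi\rangle\ge-3P_{j+1}$. Therefore $\chi u_{j+1}\ge-b_{j+1+m}$ and $\dot Y\ge-Y-\frac32b_{j+m}$. Using (20) and $b_{j+m}\le b_{j+1}/36$, we get

$$Y(t_{j+1})\ge\frac{b_{j+1}}{12}-\frac32b_{j+m}\ge\frac{b_{j+1}}{24}.$$

This completes the induction. We now have $t_j\ge j\ln(r^{-m}/108)$ and $|y(t_j)|\ge br^j/24$. By (15), $e^{\alpha t_j}|y(t_j)|\to\infty$.

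**Realization as a market.** Let $n=m$, and let the pairs $(j_k,j_k')$, for $1\le k\le m$, form a spanning tree on the plans. Suppose there are a positive diagonal matrix $\Lambda$ and positive numbers $\lambda_k$ such that the columns
$$V_k=\lambda_k\Lambda(a_{j_k'}-a_{j_k})$$
form an admissible matrix. Set

$$\bar x=\frac1{2m}\sum_k(\mathbf e_{j_k}+\mathbf e_{j_k'}),\qquad T_i\big((A\bar x)_i+s\big)=-\Lambda_{ii}\,c_i(\Lambda_{ii}s).$$

In this step, $y$ denotes the rescaled deviation $\Lambda A(x-\bar x)$. All entries of $\bar x$ are positive and $V$ is invertible. For small $b$, the initial condition of (16) therefore comes from a probability vector $x(0)$. We also take $b$ small enough that $m\lambda_kb<1/2$ for all $k$.

Divide the users into $m$ equal groups. In group $k$, choose valuations so that $G_k=U_{j_k'}(\bar x)-U_{j_k}(\bar x)$ satisfies

$$\Pr(\lambda_kG_k>s)=\tfrac12-m\lambda_k\varphi_k(s)\qquad(|s|\le L).$$

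Here $L$ bounds $|\langle V_k,c(y)\rangle|$ over all adoption states. The remaining probability is spread without atoms outside $[-L,L]$. Give each other plan the valuation $w_{j_k}$, minus a large constant, minus an independent uniform variable on $[0,1]$. These plans are never chosen, and all valuation differences are atomless.

A user in group $k$ prefers $j_k'$ exactly when $\lambda_kG_k>\langle V_k,c(y)\rangle$. Hence
$$H(x)-\bar x=\sum_k\lambda_ku_k\,d_{j_kj_k'}.$$
So $\bar x$ is the equilibrium, and $y$ solves (16). Since $|y|$ is at most a constant multiple of $|x-\bar x|$, this market has the required behavior.

**The menus.** Consider the menus whose columns $a_1,\dots,a_m$ have entries in $(0,1)$, with $a_{ik}<\delta a_{ii}$ for $i\ne k$. They form a nonempty open set. For them, take the pairs $(0,k)$, with $\Lambda_{ii}=1/a_{ii}$ and $\lambda_k=1$.

For $A_\eta$, let $\sigma=\sqrt{\eta/(1-\eta)}$. Take the pairs $(0,2)$ and $(1,2)$, with
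$$\Lambda=\operatorname{diag}(1,1/\sigma),\qquad\lambda_1=1/(1-\eta),\qquad\lambda_2=\sigma/\eta.$$
Then $V_1=(1,\sigma)$ and $V_2=(-\sigma,1)$. This matrix is admissible whenever $\sigma\le\delta$. ∎

### H. Theorem 3

Let $\lambda=(1-\eta)/\eta$, $z=e^ty$ and $d=|X(0)|$. We have $y_1=\eta X_1-(1-\eta)X_0$ and $y_2=\eta X_2$, so $|y(0)|\le d$. Define

$$N=e^t(X_1+X_2)=z_1+z_2,\qquad G=e^tX_1=z_1-\lambda z_2.$$

If $z_1,z_2\ge0$, neither paid plan is more attractive than at equilibrium. Hence
$$\dot N=e^t(H_1+H_2-\bar x_1-\bar x_2)\le0.$$
If $z_1\ge0\ge z_2$, plan 1 has lost at least as much utility as either alternative. Hence
$$\dot G=e^t(H_1-\bar x_1)\le0.$$
Both inequalities reverse when $z$ is replaced by $-z$.

It follows that

$$L_1=\max(N,G)=z_1+\max(z_2,-\lambda z_2)$$

is nonincreasing while $z_1>0$, because each function attaining the maximum has nonpositive derivative. In the same way,

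$$L_2=\max(N,-G/\lambda)=z_2+\max(z_1,-z_1/\lambda)$$

is nonincreasing while $z_2>0$.

We have $L_i\ge z_i$. Each maximal interval on which $z_i>0$ begins either at time zero or at a time when $z_i=0$. Evaluate $L_i$ at that starting time, and argue symmetrically for $z_i<0$. With $M_i=\sup_t|z_i(t)|$, this gives

$$M_1\le\max(1,\lambda)\max(d,M_2),\qquad M_2\le\max(1,1/\lambda)\max(d,M_1). \tag{21}$$

For linear congestion, $\langle\pi,y\rangle=2F$. By (4), $\gamma_1z_1^2+\gamma_2z_2^2$ is then nonincreasing. So $M_i\le\sqrt2\,d$ for an index $i$ with the larger slope $\gamma_i$. Let $\eta_0=\min(\eta,1-\eta)$. Whichever index has the larger slope, (21) yields

$$M_1\le\sqrt2\,d/\eta_0,\qquad M_2/\eta\le\sqrt2\,d/\eta_0.$$

Finally, $X_2=y_2/\eta$, $X_1=y_1-(1-\eta)X_2$ and $X_0=-y_1-\eta X_2$. Therefore
$$e^t|X(t)|\le2\sqrt2\,d/\eta_0\le3d/\eta_0.\qquad∎$$
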